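# Regularization Paths and Global Hyperparameter Tuning: Optimal Algorithms and Lower Bounds at Every Order of Smoothness

Claude

*Autonomous unpublished manuscript*

## Abstract

Model selection requires solving a regularized learning problem for many values of the regularization parameter. The number of grid points needed for this task has been studied extensively, but the optimal total number of oracle calls has remained open. This paper determines it, up to constant factors, for the $\ell_2$ penalty and convex losses with a Lipschitz $p$th derivative, for every $p\ge0$.

We first study the entire path $\lambda\in[0,\infty)$ at accuracy $\epsilon$. Its complexity is $\Theta(\epsilon^{-2})$ for $p=0$, $\Theta(\sqrt{\epsilon^{-1}\log(1/\epsilon)})$ for $p=1$, and $\Theta(\epsilon^{-1/(p+1)})$ for $p\ge2$. Compared with fitting one model, the path therefore costs nothing extra for nonsmooth losses, a factor $\sqrt{\log(1/\epsilon)}$ more for smooth losses, and polynomially more for second- and higher-order methods.

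We then study the global tuning of $k$ ridge parameters, and show that finding one good parameter is as hard as computing the whole solution map. For smooth losses with condition number $\kappa$, validation accuracy $\delta$ costs $\Theta(\sqrt\kappa\,\delta^{-k})$ calls, even when the validation loss is linear and known in advance.

Our algorithms are deterministic, and our lower bounds hold for all randomized algorithms.

## 1. Introduction

Regularization paths are a basic tool for support vector machines [7], generalized linear models [9] and cross-validation [3, 12]. Given a convex training loss $f$, the $\ell_2$ path is
$$x_\lambda=\arg\min_{x\in\mathbb R^d}F_\lambda(x),\qquad F_\lambda(x)=f(x)+\frac\lambda2\|x\|^2. \tag{1}$$
Two tasks are associated with (1): 1) path computation, which approximates $x_\lambda$ for every $\lambda$; and 2) global tuning, which minimizes a validation loss $g(x_\lambda)$ over $\lambda$.

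Our starting point is Ji's analysis of bilevel optimization [1], which considers neither task. It shows that a warm-started inner loop only needs to shrink its tracking error by a constant factor. It also couples an inner zero-chain to the outer variable, so that the inner and outer difficulties multiply. We develop both ideas with $\lambda$ as the outer variable.

### 1.1 Complexity of the Entire Path

Most existing bounds count grid points [3, 5, 6]. As Dong, Grigas and Gupta [4] observe, this ignores the work per point and the information that different points could share. Zhu and Liu [2] bounded the total work by $O(\epsilon^{-1}\log(1/\epsilon))$ gradient steps or $O(\epsilon^{-1/2})$ Newton steps, and left accelerated solvers for future study. This leads to our first question.

1. *How many oracle calls does the entire path require, and is it provably harder than fitting one model?*

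**Table 1.** Oracle calls for accuracy $\epsilon$ when the $p$th derivative is Lipschitz.

| Order | One model [13–15] | Entire path [2] | Entire path (this paper) |
|---|---|---|---|
| $p=0$ | $\Theta(\epsilon^{-2})$ | – | $\Theta(\epsilon^{-2})$ |
| $p=1$ | $\Theta(\epsilon^{-1/2})$ | $O(\epsilon^{-1}\log\frac1\epsilon)$ | $\Theta\big(\epsilon^{-1/2}\sqrt{\log\frac1\epsilon}\big)$ |
| $p=2$ | $\Theta(\epsilon^{-2/7})$ | $O(\epsilon^{-1/2})$ | $\Theta(\epsilon^{-1/3})$ |
| $p\ge3$ | $\Theta(\epsilon^{-2/(3p+1)})$ | – | $\Theta(\epsilon^{-1/(p+1)})$ |

The bounds of [2] use that paper's regularity conditions and the weaker criterion obtained by dividing $F_\lambda$ by $1+\lambda$.

**Main Contributions.** We give an algorithm, WarmPath, and matching lower bounds for every $p$. As Table 1 shows, smooth losses are the critical case. There, logarithmically many scales of $\lambda$ can be hard at once, and we prove that their costs add up.

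### 1.2 Complexity of Global Tuning

Tuning outputs only one parameter. One might therefore hope to beat grid search by following hypergradients or by abandoning poor candidates early.

2. *Can a globally good parameter be found more cheaply than the whole solution map?*

**Main Contributions.** In the worst case it cannot. We determine the complexity of tuning $k$ ridge parameters for every $p$, and a warm-started grid search attains it. The main tool is a single convex function containing many hard chains, of which a query can advance only one. Reaching the end of a chain is the only way to learn whether its parameter is the good one.

### 1.3 Related Works

**Regularization paths.** Exact paths can have exponentially many pieces [6, 8]. Approximate paths need $O(\epsilon^{-1/2})$ pieces under suitable conditions, with corresponding lower bounds on the number of pieces [3, 5, 6]. Warm starts and Newton continuation are standard [2, 9, 10]. On a fixed parameter range, faster schemes are available under strong convexity and additional regularity [4, 11]. Grid searches with global validation guarantees appear in [3, 12]. To our knowledge, no published work gives matching oracle lower bounds for these tasks.

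**Techniques.** Maxima of affine functions and hidden bumps are classical hard instances [13]. We also use local and randomized smoothing [18, 19, 22] and random rotations [20]. Our count of bisection steps follows the classical argument of [21]. The new ingredient is the way the chains are switched on by the regularization parameter while convexity and smoothness are preserved.

### 1.4 Organization

Section 2 gives the model. Sections 3 and 4 state the upper and lower bounds, which are proved in Appendices A and B.

## 2. Problem Class and Complexity Measures

Fix an integer $p\ge0$ and let $\alpha=2/(3p+1)$. Hidden constants depend only on $p$ and $k$.

**Assumption 1.** The loss $f:\mathbb R^d\to\mathbb R$ is convex and has a minimizer of norm at most $R$. Its $p$th derivative is $H$-Lipschitz in operator norm. For $p=0$, this means that $f$ is $H$-Lipschitz.

An oracle call returns $f(x)$ and its derivatives up to order $p$, or $f(x)$ and a subgradient if $p=0$. Our lower bounds allow any *local* oracle, meaning one that gives the same answer for functions that agree near $x$. Queries may be arbitrary points of $\mathbb R^d$.

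Write $V(\lambda)=\min F_\lambda$, and call $e_\lambda(x)=F_\lambda(x)-V(\lambda)$ the *tracking error*.

**Definition 1 (Path).** An $\epsilon$-path is a map $\hat x$, evaluated without further oracle calls, such that $e_\lambda(\hat x(\lambda))\le\epsilon$ for all $\lambda\ge0$.

**Definition 2 (Tuning).** Split the coordinates into $k$ given groups, and let
$$F_\lambda(x)=f(x)+\frac12\sum_{i=1}^k\lambda_i\|x^{(i)}\|^2,\qquad\lambda\in[\mu,2\mu]^k .$$
Given a known $1$-Lipschitz function $g$, a parameter $\hat\lambda$ in this box is $\delta$-optimal if $g(x_{\hat\lambda})\le\min_\lambda g(x_\lambda)+\delta$.

The complexity of a task is the smallest worst-case number of calls with which an algorithm succeeds with probability at least $2/3$, in every dimension. We use the normalized quantities
$$N=\frac{HR^{p+1}}\epsilon,\qquad \kappa=\frac{H\delta^{p-1}}\mu,\qquad
\bar\delta=\begin{cases}\delta,&p=0\text{ or }\kappa\ge1,\\ \delta\kappa^{-1/p},&\text{otherwise.}\end{cases}$$
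For $p=1$, $\kappa$ is the usual condition number.

## 3. Warm-Started Algorithms

### 3.1 Inner Solvers

We use the following known result.

**Lemma 1.** Suppose $\|x-x_\lambda\|\le r$. A deterministic method $\mathrm{Solve}(x,r,\lambda,\eta)$ returns $x'$ with $e_\lambda(x')\le\eta$ after $O(1+(Hr^{p+1}/\eta)^\alpha)$ calls.

For $p=0$ this is the composite gradient method [17]. For $p=1$ it is FISTA [16], which after $t$ steps satisfies
$$e_\lambda(x')\le 2H\|x-x_\lambda\|^2/(t+1)^2. \tag{2}$$
For $p\ge2$ it is the optimal tensor method [15] applied to $F_\lambda$, whose $p$th derivative is also $H$-Lipschitz.

For $p\ge1$ we also use a Taylor step. Let $\widetilde F_\lambda$ be $F_\lambda$ with $f$ replaced by its order-$p$ Taylor polynomial at $\bar x$. Define $\mathrm{Tay}(\bar x,r,\lambda)$ as a minimizer of $\|\nabla\widetilde F_\lambda(x)\|$ over $\|x-\bar x\|\le r$. One oracle call at $\bar x$ determines this point for all $r$ and $\lambda$.

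### 3.2 The WarmPath Algorithm

Set $r_0=\frac12(\epsilon/H)^{1/(p+1)}$ and $\lambda_c=\epsilon/r_0^2$. Above $\lambda_c$, one Taylor model serves a whole interval of parameters. Below $\lambda_c$, we run an accelerated solver from the previous solution.

**Algorithm 1 (WarmPath).**

*Stage I: $\lambda\ge\lambda_c$.* If $p=0$, set $\hat x(\lambda)=0$. If $p\ge1$, let
$$r(\lambda)=r_0(\lambda/\lambda_c)^{1/(2p)},\qquad b_0=\lambda_c,\qquad b_{i+1}=b_i\,(1+r(b_i)/R),$$
and let $I$ be the first index with $r(b_I)\ge R$.

- For $\lambda\ge b_I$, set $\hat x(\lambda)=\mathrm{Tay}(0,2r(\lambda),\lambda)$.
- For $i=I-1,\dots,0$ and $\lambda\in[b_i,b_{i+1})$, set $\hat x(\lambda)=\mathrm{Tay}(\hat x(b_{i+1}),2r(\lambda),\lambda)$.

*Stage II: $\lambda<\lambda_c$.* Initialize $x=\mathrm{Solve}(\hat x(\lambda_c),r_0,\lambda_c,\epsilon/8)$. Let $\mu_l=2^{-l}\lambda_c$ and $K=\lceil2\log_2(R/r_0)\rceil$. For $l=1,\dots,K$, traverse $[\mu_l,2\mu_l]$ from right to left in intervals $[a,b]$. On each accepted interval, set $\hat x=x$ on $[a,b)$ and then replace $x$ by $x'$.

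- If $p\ne1$, use $\lceil2R\sqrt{\mu_l/\epsilon}\rceil$ equal intervals and accept all of them. Take $x'=\mathrm{Solve}(x,\sqrt{2\epsilon/a},a,\epsilon/8)$.
- If $p=1$, first try the whole interval. Obtain $x'$ by $\lceil8\sqrt{H/a}\rceil$ FISTA steps on $F_a$ from $x$. Accept if $F_a(x)-F_a(x')\le\epsilon/2$. Otherwise discard $x'$, and apply the same rule to the right half and then to the left half.

Finally, set $\hat x=x$ on $[0,\mu_K)$.

### 3.3 Complexity Analysis

Define
$$\mathcal C_p(N)=\begin{cases}N^2,&p=0,\\ \sqrt{N\log N},&p=1,\\ N^{1/(p+1)},&p\ge2.\end{cases}$$

**Theorem 1.** Suppose Assumption 1 holds and $N\ge2$. Then WarmPath returns an $\epsilon$-path after $O(\mathcal C_p(N))$ calls.

For $p=1$, uniform grids would cost $\sqrt N\log N$. The adaptive rule charges each rejection to the growth of $\|x_\lambda\|^2$, which is at most $R^2$ along the whole path.

**Theorem 2.** Suppose Assumption 1 holds and $\bar\delta\le R$. A warm-started grid search computes a map with $\|\hat x(\lambda)-x_\lambda\|\le\delta/4$ on $[\mu,2\mu]^k$, and a $\delta$-optimal parameter, after
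$$O\big((R/\bar\delta)^k\max\{1,\kappa\}^\alpha\big)$$
calls. For $k=1$, the same bound holds for the range $[\mu,\infty)$.

## 4. Lower Bounds and Optimality

### 4.1 Lower Bounds for Tuning and for the Path

**Theorem 3.** Suppose $R/\bar\delta$ exceeds a sufficiently large constant. If $p\le1$, suppose also that $\mu\le HR^{p-1}$. Then every randomized algorithm that finds a $\delta$-optimal parameter needs
$$\Omega\big((R/\bar\delta)^k\max\{1,\kappa\}^\alpha\big)$$
calls to a local oracle. This holds even if $g(x)$ is a fixed coordinate of $x$.

The condition for $p\le1$ only excludes penalties so strong that they force $x_\lambda$ into a smaller ball.

**Theorem 4.** For sufficiently large $N$, every randomized algorithm that returns an $\epsilon$-path needs $\Omega(\mathcal C_p(N))$ calls to a local oracle.

### Proof Sketch of Theorems 3 and 4

**Step 1 (construct the instance).** Write $x=(w,y)$. The low-dimensional variable $w$ moves through disjoint cells as $\lambda$ varies. Cell $j$ has a chain of $n_j$ affine functions of $y$, which are raised above a floor when $w$ enters the cell. In one hidden cell $j^*$, the floor is tilted.

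**Step 2 (verify the assumptions).** The negative curvature caused by raising a chain is confined to its cell. A convex function of $w$ absorbs it, however many cells there are.

**Step 3 (characterize the minimizers).** At the parameter belonging to cell $j$, the minimizer pushes that chain down to the floor. The tilt then displaces $w$ exactly when $j=j^*$.

**Step 4 (characterize the information).** A query reveals at most one link in one chain, and the tilt stays hidden until its chain is exhausted. Finding $j^*$ therefore takes $\Omega(\sum_j(n_j+1))$ calls.

**Step 5 (choose the cells).** A uniform grid of cells gives Theorem 3. For the path with $p=1$, we use $K=\Theta(\log N)$ scales, each costing $\Omega(\sqrt{N/K})$.

### 4.2 Optimality and Discussion

**Optimality for the path.** Theorems 1 and 4 match up to constants. Since one model costs $O(N^\alpha)$ calls, the path is asymptotically harder exactly when $p\ge1$.

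**Optimality for tuning.** Theorems 2 and 3 also match. For a single ridge parameter, the complexity is:

- $\Theta(RH^2/(\mu^2\delta^3))$ for Lipschitz losses;
- $\Theta(\sqrt{H/\mu}\,R/\delta)$ for smooth losses;
- $\Theta(R\sqrt{H/(\mu\delta)})$ for losses with a Lipschitz Hessian, when $\delta\le\mu/H$.

Local oracles include Hessian-vector products. Thus neither hypergradients nor early stopping can improve these worst-case orders under Assumption 1.

## 5. Summary and Future Work

We determined the oracle complexity of the entire $\ell_2$ path and of global ridge tuning at every integer order of smoothness. The results count oracle calls rather than arithmetic operations, and the lower bounds concern general convex losses in high dimension. Specific losses may be easier. We also leave open the mixed setting in which the Hessian is Lipschitz but only gradients are available.

## Appendix A. Proofs for Section 3

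### A.1 Supporting Lemmas

**Lemma 2.** For $k=1$, the function $\theta(\lambda)=\|x_\lambda\|^2$ is nonincreasing and at most $R^2$, and $\|x_a-x_b\|\le R|a-b|/a$ for all $a,b>0$. On $[\mu,2\mu]^k$, we have $\|x_\lambda\|\le\sqrt2R$ and $\|x_\lambda-x_{\lambda'}\|\le\sqrt2R\|\lambda-\lambda'\|_\infty/\mu$.

*Proof.* The penalty at $x_\lambda$ is at most the penalty at a minimizer of $f$, which gives the norm bounds. Adding $F_a(x_a)\le F_a(x_b)$ and $F_b(x_b)\le F_b(x_a)$ gives monotonicity. Finally, $(a-b)x_b\in\partial F_a(x_b)$ and $F_a$ is $a$-strongly convex, so $\|x_a-x_b\|\le|a-b|\|x_b\|/a$. The same argument applies to groups, with strong convexity $\mu$. ∎

**Lemma 3.** If $p\ge1$ and $\|x_\lambda-\bar x\|\le r$, then $x=\mathrm{Tay}(\bar x,r,\lambda)$ satisfies $\|\nabla F_\lambda(x)\|\le2Hr^p$.

*Proof.* On the ball of radius $r$ around $\bar x$, Taylor's theorem gives $\|\nabla F_\lambda-\nabla\widetilde F_\lambda\|\le Hr^p$. Hence $\|\nabla\widetilde F_\lambda(x)\|\le\|\nabla\widetilde F_\lambda(x_\lambda)\|\le Hr^p$, and the claim follows. ∎

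**Lemma 4 (Tracking error).** Let $0<a<b$ and $h=b-a$. If $e_b(x)\le\epsilon/8$, then for all $\lambda\in[a,b]$,
$$e_\lambda(x)\le\frac\epsilon4+\frac h2\big(\theta(a)-\theta(b+h)\big)\le\frac\epsilon4+\frac{2R^2h^2}a .$$

*Proof.* Evaluating $F_b$ at $x_a$ and at $x_{b+h}$ gives
$$2V(b)\le V(a)+V(b+h)+\tfrac h2\big(\theta(a)-\theta(b+h)\big).$$
Also $F_a(x)+F_{b+h}(x)=2F_b(x)\le2V(b)+\epsilon/4$. Hence the first bound holds for the sum $e_a(x)+e_{b+h}(x)$. Since $V$ is concave, $\lambda\mapsto e_\lambda(x)$ is convex and nonnegative, so the bound holds throughout $[a,b+h]$. Lemma 2 gives $\theta(a)-\theta(b+h)\le4R^2h/a$. ∎

### A.2 Proof of Theorem 1

Note that $R/r_0=2N^{1/(p+1)}$ and $\epsilon/(2R^2)<\mu_K\le\epsilon/R^2$.

**Stage I.** We show that $e_\lambda(\hat x(\lambda))\le\epsilon$ and $\|\hat x(\lambda)-x_\lambda\|\le r_0$ for $\lambda\ge\lambda_c$. For $p=0$, this follows from $\lambda_c=4H^2/\epsilon$, $e_\lambda(0)\le H^2/(2\lambda)$ and $\|x_\lambda\|\le H/\lambda$.

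For $p\ge1$, our parameters satisfy $2H(2r(\lambda))^p=\sqrt{\lambda\epsilon}$. Suppose the center of the Taylor step is within $2r(\lambda)$ of $x_\lambda$. Then Lemma 3 and strong convexity give
$$e_\lambda(\hat x(\lambda))\le\epsilon/2,\qquad\|\hat x(\lambda)-x_\lambda\|\le\sqrt{\epsilon/\lambda}\le r_0 .$$
The supposition holds for $\lambda\ge b_I$, because $\|x_\lambda\|\le R\le r(\lambda)$. It holds on $[b_i,b_{i+1})$ by downward induction, because
$$\|\hat x(b_{i+1})-x_\lambda\|\le r_0+R(b_{i+1}-b_i)/b_i\le2r(\lambda).$$
To count the calls, put $u_i=R/r(b_i)$. For $i<I$ we have $u_i>1$, and so
$$u_{i+1}=u_i(1+1/u_i)^{-1/(2p)}\le u_i-\frac1{8p}.$$
Stage I therefore uses $I+1=O(R/r_0)$ calls.

**Stage II, correctness.** We maintain the invariant $e_b(x)\le\epsilon/8$ at the right endpoint of the current interval. The initialization establishes it with $O(1)$ calls.

For $p\ne1$, each interval has length at most $\sqrt{a\epsilon}/(2R)$. Lemma 4 gives $e_\lambda(x)\le\epsilon$ on $[a,b]$. In particular $\|x-x_a\|\le\sqrt{2\epsilon/a}$, so Solve restores the invariant.

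For $p=1$, (2) and strong convexity give $e_a(x')\le e_a(x)/16$. Acceptance thus implies $e_a(x)\le\frac{16}{15}\cdot\frac\epsilon2\le\epsilon$ and $e_a(x')\le\epsilon/8$. Convexity in $\lambda$ gives $e_\lambda(x)\le\epsilon$ on $[a,b]$.

For $\lambda<\mu_K$, the final point satisfies
$$F_\lambda(x)\le V(\mu_K)+\epsilon/8\le\min f+\mu_KR^2/2+\epsilon/8\le V(\lambda)+\epsilon .$$

**Stage II, cost for $p\ne1$.** We have $\sqrt{\epsilon/\mu_l}=2^{l/2}r_0$. So scale $l$ has $O(2^{-l/2}R/r_0)$ intervals, and each costs $O(2^{l(p+1)\alpha/2})$ calls by Lemma 1. The total is
$$O\Big(\frac R{r_0}\sum_{l=1}^K2^{\frac l2\cdot\frac{1-p}{3p+1}}\Big).$$
This is $O(R/r_0)$ for $p\ge2$ and $O((R/r_0)^2)$ for $p=0$.

**Stage II, cost for $p=1$.** Let $\Theta_l=\theta(\mu_l)-\theta(4\mu_l)$, so that $\sum_l\Theta_l\le2R^2$. Rejection implies $e_a(x)>\epsilon/2$. By Lemma 4, it therefore implies $\theta(a)-\theta(b+h)>\epsilon/(2h)$.

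At bisection depth $i$ we have $h=2^{-i}\mu_l$. The intervals $(a,b+h)$ at that depth lie in $[\mu_l,4\mu_l]$ and cover each point at most twice. The number of rejections at scale $l$ is thus at most
$$\sum_{i\ge0}\min\{2^i,\ 2^{-i}\cdot4\mu_l\Theta_l/\epsilon\}\le8\sqrt{\mu_l\Theta_l/\epsilon}.$$
Each rejection creates two trials. Each trial costs $O(\sqrt{H/\mu_l})$ calls, since $\mu_l\le2H$. By the Cauchy–Schwarz inequality, the total is
$$O\Big(\sum_{l=1}^K\sqrt{H/\mu_l}+\sqrt{H/\epsilon}\sum_{l=1}^K\sqrt{\Theta_l}\Big)=O(\sqrt N+\sqrt{NK}).$$
Since $K=O(\log N)$, the theorem follows. ∎

### A.3 Proof of Theorem 2

By Lemma 2, there is a rectangular grid of $O((1+R/\bar\delta)^k)$ points with two properties. Adjacent grid points have solutions within $\bar\delta/16$ of each other. Also, every $x_\lambda$ is within $\bar\delta/16$ of the solution at the nearest grid point.

Visit the grid in an order in which consecutive points are adjacent, maintaining distance at most $\bar\delta/16$ from the current solution. By Lemma 1 with $\eta=\mu r^2/8$, halving a distance $r$ costs
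$$O\big(1+(Hr^{p-1}/\mu)^\alpha\big) \tag{3}$$
calls. With a warm start, each grid point needs one halving from $r=\bar\delta/8$. The quantity $H\bar\delta^{p-1}/\mu$ equals $\kappa$ if $\bar\delta=\delta$, and equals $\kappa^{1/p}\le1$ otherwise. Each point thus costs $O(\max\{1,\kappa\}^\alpha)$ calls.

For the first point, start at $0$ and halve repeatedly. Since $(p-1)\alpha<1$, summing (3) gives $O((1+R/\bar\delta)\max\{1,\kappa\}^\alpha)$.

For any $\lambda$, the point $\bar x$ stored at the nearest grid point is within $\bar\delta/8$ of $x_\lambda$. If $\bar\delta=\delta$, output $\bar x$. Otherwise output $\mathrm{Tay}(\bar x,\bar\delta/8,\lambda)$, which needs one more call per grid point. Its distance from $x_\lambda$ is at most $2H(\bar\delta/8)^p/\mu\le\delta/4$. Any $\hat\lambda$ that minimizes $g(\hat x(\lambda))$ to within $\delta/2$ is then $\delta$-optimal.

For $k=1$ and the range $[\mu,\infty)$, apply this procedure to $[2^l\mu,2^{l+1}\mu]$ for $l=0,1,\dots$, stopping as soon as $2^l\mu\delta\ge8HR^p$. All larger $\lambda$ are served by $\mathrm{Tay}(0,R,\lambda)$, or by $0$ if $p=0$.

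Before stopping, the value of $\bar\delta$ at scale $l$ is at most $8R$. With $\kappa_l=2^{-l}\kappa$, the cost of that scale is therefore $O((R/\delta)\min\{\kappa_l^\alpha,\kappa_l^{1/p}\})$ for $p\ge1$. For $p=0$ we have $\kappa_l>1/8$, and the cost is $O((R/\delta)\kappa_l^2)$. These bounds decay geometrically in $l$. ∎

## Appendix B. Proofs for Section 4

### B.1 Supporting Lemma

Fix an even $\omega\in C_c^\infty(-1,1)$ with $\int\omega^2=1$, and let the $\xi_i$ be independent with density $\omega^2$. For positive widths $\gamma_i$, define the smoothed maximum
$$S(a)=\mathbb E\max_i(a_i+\gamma_i\xi_i).$$
Products and quotients with $\gamma$ are taken coordinatewise.

**Lemma 5.** The function $S$ is smooth and convex, $S(a)\ge\max_ia_i$, and $S(a+t\mathbf 1)=S(a)+t$. Its gradient is a probability vector. For every $r\ge0$,
$$|\nabla^{r+1}S(a)[u_0,\dots,u_r]|\le C_r\|u_0\|_\infty\prod_{l=1}^r\|u_l/\gamma\|,$$
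where $C_r$ does not depend on the number of entries.

*Proof.* The qualitative claims follow from the corresponding properties of the maximum, the smoothness of the density, and Jensen's inequality.

Let $\Omega(\zeta)=\prod_i\omega(\zeta_i)$. Then $\nabla S(a)[u_0]=\int b(\zeta)\,\Omega^2(\zeta-a/\gamma)\,d\zeta$, where $b(\zeta)$ is the derivative of the maximum at $\gamma\zeta$ along $u_0$. Almost everywhere, $|b|\le\|u_0\|_\infty$. By polarization, it suffices to show $\|\partial_v^r(\Omega^2)\|_{L^1}\le C_r\|v\|^r$.

By Plancherel's theorem, $\|\partial_v^i\Omega\|_{L^2}^2=\mathbb E\langle v,\eta\rangle^{2i}$, where the coordinates of $\eta$ are independent with density $|\hat\omega|^2$. They are symmetric and have all moments. Only even powers survive in the expansion, so this expectation is at most $(2i)!\,\mathbb E[\eta_1^{2i}]\,\|v\|^{2i}$. The Leibniz rule and the Cauchy–Schwarz inequality finish the proof. ∎

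### B.2 The Worst-Case Instance

**Step 1: construct the instance.** Write $x=(w,y)\in\mathbb R^q\times\mathbb R^{d'}$. A *design* consists of a function $\varphi$ on $\mathbb R^q$, numbers $E>0$ and $\epsilon\ge0$, and $m$ *cells*. Cell $j$ is an open ball $B_j$ with center $w_j$ and radius $D_j\le R$, and the cells are disjoint.

Each cell also has a curvature $\sigma_j>0$, an integer $n_j\ge0$, a length $Y_j\ge0$ and a parameter $\lambda^j$. Let $P_j(w)$ be $\varphi(w)$ plus the penalty of $(w,0)$ at $\lambda^j$, and put
$$\Delta_j=\frac E{16\sigma_jD_j}.$$
We require the following conditions. The constant $C_0\ge16$ depends only on $p$ and $q$, and is fixed in Lemma 6.

- **(A1)** $\varphi$ is convex, its $p$th derivative is $(H/2)$-Lipschitz, and it has a minimizer of norm at most $R$ outside all cells.
- **(A2)** $w_j$ minimizes $P_j$. On $B_j$, $\varphi$ is $C^2$ and $\sigma_jI\preceq\nabla^2\varphi\preceq\nabla^2P_j\preceq16\sigma_jI$.
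- **(A3)** $C_0E\le\min\{\sigma_jD_j^2,\ HD_j^{p+1}\}$.
- **(A4)** If $n_j=0$, then $Y_j=0$. Otherwise $Y_j\le\min\{R,\sqrt{n_j}D_j\}$ and $C_0En_j^{1/\alpha}\le HY_j^{p+1}$.
- **(A5)** $\epsilon+\frac12\|\lambda^j\|_\infty Y_j^2\le\sigma_j\Delta_j^2/32$.

Fix smooth functions $\psi,\chi:\mathbb R^q\to[0,1]$. The function $\psi$ is radial, equals $1$ for $\|t\|\le\frac12$, and vanishes for $\|t\|\ge\frac34$. The function $\chi$ equals $\frac12+t_q$ for $\|t\|\le\frac14$, and vanishes for $\|t\|\ge\frac12$. Put $\psi_j(w)=\psi((w-w_j)/D_j)$, and define $\chi_j$ in the same way.

The hidden data are an index $j^*$ and an orthonormal family $\{v_{ji}:j\le m,\ i\le n_j\}$ in $\mathbb R^{d'}$. Cell $j$ has the following entries:
$$
\begin{aligned}
\text{floor:}\quad&\mathbf 1\{j=j^*\}\,E\chi_j(w),\\
\text{link }i=1,\dots,n_j:\quad&\frac{4E\sqrt{n_j}}{Y_j}\langle v_{ji},y\rangle-\frac{iE}{n_j}-E+4E\psi_j(w),\\
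\text{guard:}\quad&E\Big(\sqrt{1+\|y\|^2/(mR)^2}-2\Big).
\end{aligned}
$$
The guard will hide the other entries from very distant queries. Let $\Phi_j$ be the smoothed maximum of these entries, with width $E/4$ for the floor and guard, and width $E/(4n_j)$ for each link. Define
$$f=\varphi+\sum_j\Phi_j\quad(p\ge1),\qquad\qquad f=\varphi+\max_j\Phi_j\quad(p=0).$$

Each $\Phi_j$ is at least its floor, so
$$f(w,y)\ge\varphi(w)+E\chi_{j^*}(w). \tag{4}$$
Suppose $\|y\|\le R$ and every link of cell $j$ is at most $-E$. Then all links and the guard, including noise, lie below $-E/4$. The floor is always the largest entry, so $\Phi_j$ equals the floor.

Let $y^j=-(Y_j/\sqrt{n_j})\sum_iv_{ji}$, with $y^j=0$ if $n_j=0$. Then $\|y^j\|=Y_j$, and the preceding observation gives
$$f(w,y^j)=\varphi(w)+\mathbf 1\{j=j^*\}E\chi_j(w)\quad\text{for }w\in B_j, \tag{5}$$
$$f(w,0)=\varphi(w)\quad\text{for }w\text{ outside all cells}. \tag{6}$$

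**Step 2: verify the assumptions.**

**Lemma 6.** If $C_0$ is large enough, $f$ satisfies Assumption 1. It remains convex if links are deleted or all floors are set to zero.

*Proof.* Below, $C$ denotes constants that depend only on $p$ and $q$, and not on $C_0$. By (A1), (4) and (6), $f$ has a minimizer of norm at most $R$.

*Convexity.* By the chain rule and Lemma 5, $\nabla^2\Phi_j$ is a positive semidefinite matrix plus a convex combination of the Hessians of the entries. The guard is convex. The other Hessians act only on $w$, have norm at most $CE/D_j^2$, and vanish unless $w$ lies in a fixed compact subset of $B_j$.

For $C_0\ge C$, conditions (A2) and (A3) show that $\nabla^2\varphi$ compensates for them. Since the cells are disjoint, $\varphi+\sum_j\Phi_j$ and each $\varphi+\Phi_j$ are locally convex, and hence convex. The same argument covers the modified functions.

*Smoothness.* Fix a direction $u=(u_w,u_y)$ and set
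$$t_j=\Big(\sum_i\langle v_{ji},u_y\rangle^2\Big)^{1/2}+\mathbf 1\{w\in B_j\}\|u\|+\frac{\|u\|}m .$$
Orthonormality and disjointness give $\sum_jt_j^2\le9\|u\|^2$.

Write $\Phi_j=4E\psi_j+S(A)$, where $A$ is obtained by subtracting $4E\psi_j$ from every entry. For $1\le r\le p+1$, the $r$th derivatives along $u$ of $4E\psi_j$, and of the floor and guard entries of $A$, are at most $CE(t_j/D_j)^r$ in absolute value. The link entries of $A$ are affine, and their vector of first derivatives has norm at most $4E\sqrt{n_j}\,t_j/Y_j$.

If $n_j\ge1$, then $1/D_j\le\sqrt{n_j}/Y_j$. The $r$th derivative $A^{(r)}$ along $u$ therefore satisfies
$$\|A^{(r)}\|_\infty\le CE\Big(\frac{\sqrt{n_j}\,t_j}{Y_j}\Big)^r,\qquad\|A^{(r)}/\gamma\|\le C\Big(\frac{n_j^{3/2}t_j}{Y_j}\Big)^r .$$
Apply Lemma 5 to each term of Faà di Bruno's formula, using the first bound for one factor and the second for the others. This gives
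$$|\nabla^{p+1}\Phi_j[u,\dots,u]|\le CEn_j^{(3p+1)/2}(t_j/Y_j)^{p+1}.$$
If $n_j=0$, the same argument gives $CE(t_j/D_j)^{p+1}$. By (A3) and (A4), both bounds are at most $(C/C_0)Ht_j^{p+1}$.

For $p\ge1$ we have $\sum_jt_j^{p+1}\le(3\|u\|)^{p+1}$, and for $p=0$ we have $\max_jt_j\le3\|u\|$. So for large $C_0$, the $p$th derivative of $f-\varphi$ is $(H/2)$-Lipschitz. Condition (A1) completes the proof. ∎

**Step 3: characterize the approximate minimizers.**

**Lemma 7.** Suppose $e_{\lambda^j}(\hat w,\hat y)\le\epsilon$. If $j\ne j^*$, then $\|\hat w-w_j\|\le\Delta_j/4$. If $j=j^*$, then the last coordinate satisfies $(\hat w-w_j)_q\le-\Delta_j/3$.

*Proof.* Drop the subscript $j$ from $\sigma,D,\Delta$, and let $Q(w)=P_j(w)-P_j(w_j)$. By (A2) and convexity,
$$Q(w)\ge\tfrac\sigma2\min\{\|w-w_j\|,D\}^2 .$$
By (A3), $\Delta\le D/256$.

Suppose $j\ne j^*$. Comparing $(\hat w,\hat y)$ with $(w_j,y^j)$ and using (4), (5) and (A5) gives $Q(\hat w)\le\sigma\Delta^2/32$. This proves the first claim.

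Suppose $j=j^*$. Compare instead with $(w',y^j)$, where $w'$ is $w_j$ with its last coordinate decreased by $\Delta$. We have $Q(w')\le8\sigma\Delta^2$ and $E\chi_j(w')=E/2-16\sigma\Delta^2$. Hence
$$Q(\hat w)+E\chi_j(\hat w)\le E/2-7\sigma\Delta^2 .$$
If $\|\hat w-w_j\|\ge D/4$, then $Q(\hat w)\ge\sigma D^2/32\ge E/2$, a contradiction. So $\chi_j(\hat w)=\frac12+(\hat w-w_j)_q/D$. It follows that $(\hat w-w_j)_q\le-7\sigma\Delta^2D/E=-7\Delta/16$. ∎

**Step 4: characterize the information gained by an algorithm.**

**Lemma 8.** Let $W=\sum_j(n_j+1)$, and suppose $n_j+1\le W/4$ for every $j$. For large enough $d'$, no randomized algorithm making $T\le W/4$ calls to a local oracle identifies $j^*$ with probability at least $2/3$ for every choice of the hidden data.

*Proof.* Choose $j^*=j$ with probability $(n_j+1)/W$. Independently, choose the $v_{ji}$ as a uniformly random orthonormal family. By fixing its random seed, we may assume that the algorithm is deterministic.

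*A simulated run.* Start with no links revealed. When a query has $w\in B_j$, reveal the next link of cell $j$, if one remains. Answer the query using the function in which all unrevealed links are deleted and all floors are zero. Stop after at most $T$ queries. This run is independent of $j^*$.

Let $\tau=\min_{j:n_j\ge1}Y_j/(400n_j^{3/2}mR)$. Let $\mathcal E$ be the event that, at every simulated query $(w,y)$, each vector $v$ not revealed before that query satisfies $|\langle v,y\rangle|\le\tau\|y\|$. If there are no links, $\mathcal E$ always holds.

Each query, and the index revealed next, is a function of the previously revealed vectors. Conditionally on those vectors, each unrevealed vector is uniform on the unit sphere of their orthogonal complement. Chebyshev's inequality and a union bound give
$$\Pr(\mathcal E^c)\le\frac{TW}{\tau^2(d'-W)}\le\frac1{10}$$
for $d'\ge W+10W^2/\tau^2$.

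*Agreement with the real run.* Suppose $\mathcal E$ holds and at most $n_{j^*}$ simulated queries have $w\in B_{j^*}$. We claim that, near each query, every simulated $\Phi_j$ equals the true $\Phi_j$. All comparisons below include the noise. They hold with a positive margin for all noise values, so they persist in a neighborhood.

If $\|y\|>10mR$, put $t=\|y\|/(mR)$. The guard is at least $(t-2.25)E$, each unrevealed link is at most $(3+t/100)E$, and either floor is at most $1.25E$. The guard therefore exceeds every entry on which the two functions differ.

If $\|y\|\le10mR$, the linear term of each link not previously revealed has absolute value at most $E/(10n_j)$. There are three cases.

1. *$w\notin B_j$.* Both floors coincide near the query and are at least $-E/4$. Every unrevealed link is below $-E$.
2. *$w\in B_j$ and the query reveals link $i$.* This link exceeds each later link by at least $(1-\frac2{10}-\frac24)E/n_j>0$. If $w\notin\operatorname{supp}\chi_j$, both floors coincide nearby. Otherwise $\psi_j(w)=1$, so link $i$ is at least $1.65E$ and exceeds either floor.
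3. *$w\in B_j$ and no link remains.* Then cell $j$ has received more than $n_j$ queries, so $j\ne j^*$. The two versions of $\Phi_j$ are identical.

This proves the claim. By locality and induction, the real and simulated runs coincide.

*Success probability.* Condition on the simulated run. The cells that receive at least $n_j+1$ queries have total probability at most $T/W$ of containing $j^*$. The simulated output equals $j^*$ with probability at most $1/4$. The real algorithm therefore succeeds with probability at most $\frac1{10}+\frac14+\frac14<\frac23$. ∎

### B.3 Proof of Theorem 3

Take $q=k+1$ and $w=(s_1,\dots,s_k,z)$. Put $s_i$ in group $i$, put $z$ and $y$ in group $1$, and let $g(x)=z$. Define
$$a=\frac R{\sqrt k}(1,\dots,1,0),\qquad\varphi(w)=\frac\mu8\|w-a\|^2 .$$
For $p=0$, continue $\varphi$ linearly in $\|w-a\|$ beyond radius $2R$. For $p\le1$, the assumption $\mu\le HR^{p-1}$ gives the Lipschitz bound in (A1). For $p\ge2$ that bound is automatic.

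The minimizer of $\varphi$ plus the penalty at $\lambda$ is the point $w^0(\lambda)$ with $z=0$ and $s_i=a_i\mu/(\mu+4\lambda_i)$. As $\lambda$ ranges over the box, $s$ ranges over the cube $(R/\sqrt k)[\frac19,\frac15]^k$.

Let $C_1=2^{10}3^{p+1}C_0^2$. All cells share the following parameters.

- If $\kappa\ge C_1$, take $D=64C_0\delta$, $Y=\delta/3$ and $n=\lfloor(\kappa/C_1)^\alpha\rfloor$.
- If $\kappa<C_1$, take $D=\delta\max\{64C_0,(16C_0/\kappa)^{1/p}\}$ and $n=Y=0$. This case does not occur for $p=0$, where $\kappa\ge R/\delta$ is large.

In both cases $D=\Theta(\bar\delta)$ and $n+1=\Theta(\max\{1,\kappa\}^\alpha)$.

Place the centers on a grid of spacing $2D$ in the cube, with $z=0$, and define $\lambda^j$ by $w^0(\lambda^j)=w_j$. For large $R/\bar\delta$, there are $m=\Theta((R/\bar\delta)^k)\ge4$ cells. They avoid $a$ and lie within distance $2R$ of it.

Set $\sigma=\mu/4$, $E=16\mu\delta D$ and $\epsilon=0$, so that $\Delta=4\delta$. We check the remaining conditions.

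- (A2) holds because $\nabla^2P_j\preceq\frac94\mu I$.
- (A3) is equivalent to $D\ge64C_0\delta$ and $\kappa(D/\delta)^p\ge16C_0$.
- (A4) follows, for $n\ge1$, from $Y\le D$ and $n^{1/\alpha}\le\kappa/C_1$.
- (A5) follows from $\mu\delta^2/9\le\mu\delta^2/8$.

Lemma 7 now gives $g(x_{\lambda^{j^*}})\le-4\delta/3$.

We next show that $g(x_\lambda)=0$ whenever $w^0(\lambda)\notin B_{j^*}$. Write $x_\lambda=(w,y)$, and suppose first that $w\in B_{j^*}$. The segment from $w$ to $w^0(\lambda)$ meets the boundary of $B_{j^*}$ at a point $w'$, which lies in no cell. The sum of $\varphi$ and the penalty is strictly smaller at $w'$ than at $w$. By (4) and (6), $F_\lambda(w',0)<F_\lambda(w,y)$, a contradiction.

Hence $w\notin B_{j^*}$, and near $x_\lambda$ the function $f$ agrees with its version with zero floors. That version is convex by Lemma 6, so $x_\lambda$ is also its unique penalized minimizer. Since it is even in $z$, we get $z=0$.

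A $\delta$-optimal parameter $\hat\lambda$ has $g(x_{\hat\lambda})<0$. Thus $w^0(\hat\lambda)\in B_{j^*}$, which identifies $j^*$. By Lemma 8, this requires more than $m(n+1)/4$ calls. ∎

### B.4 Proof of Theorem 4

**Case $p\ne1$.** Let $\mu=32\epsilon/\delta^2$. By strong convexity, an $\epsilon$-path is within $\delta/4$ of $x_\lambda$ on $[\mu,2\mu]$. It therefore yields a $\delta$-optimal parameter without further calls. Theorem 3 applies with $k=1$ and $\kappa=H\delta^{p+1}/(32\epsilon)$.

For $p\ge2$, choose $\delta$ so that $\kappa=1$. The bound is $\Omega(R/\delta)=\Omega(N^{1/(p+1)})$.

For $p=0$, let $R/\delta$ be a sufficiently large constant. Then $\mu R\le H$ for large $N$, and the bound is $\Omega(\kappa^2)=\Omega(N^2)$.

**Case $p=1$.** Take $q=1$ and set
$$K=\Big\lfloor\frac{\ln N}8\Big\rfloor,\qquad\sigma_l=e^lHN^{-1/2},\qquad t(w)=\frac{4K(R-w)}R .$$
Define $\varphi$ by $\varphi(R)=\varphi'(R)=0$ and
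$$\varphi''(w)=\sigma_0\exp(\min\{t(w),2K\}).$$
For large $N$ we have $0<\varphi''\le HN^{-1/4}\le H/2$.

For $l=1,\dots,K$, the interval $I_l=\{w:l<t(w)<l+1\}$ has length $R/(4K)$ and lies in $[R/2,R)$. On it, $\sigma_l\le\varphi''\le e\sigma_l$. Each $w\in I_l$ is the penalized minimizer of $\varphi$ at the parameter
$$\lambda(w)=-\frac{\varphi'(w)}w=\frac{\sigma_0R\,(e^{t(w)}-1)}{4Kw}\in\Big(0,\frac{2\sigma_l}K\Big]. \tag{7}$$

Set $E=2^{14}C_0\epsilon$. Place $m_l=\lfloor R/(8KD_l)\rfloor$ disjoint cells in $I_l$, each with curvature $\sigma_l$, parameter $\lambda^j=\lambda(w_j)$, and
$$D_l=\sqrt{\frac{C_0E}{\sigma_l}},\qquad Y_l=\sqrt{\frac{K\epsilon}{\sigma_l}},\qquad n_l=\bigg\lfloor\frac1{128C_0}\sqrt{\frac{HK}{\sigma_l}}\bigg\rfloor .$$
Since $HN^{-1/2}\le\sigma_l\le HN^{-3/8}$, for large $N$ we have $m_l\ge4$, $n_l\ge K$ and $D_l,Y_l\le R$. We check the conditions.

- (A1) and (A2) follow from the bounds on $\varphi''$ and from (7).
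- (A3) holds because $\sigma_lD_l^2=C_0E$ and $\sigma_l\le H$.
- (A4) holds because $Y_l^2\le KD_l^2\le n_lD_l^2$ and $C_0En_l^2\le HK\epsilon/\sigma_l$.
- (A5) holds because $\epsilon+\frac12\lambda^jY_l^2\le2\epsilon$ by (7), while $\sigma_l\Delta_l^2/32=E/(2^{13}C_0)=2\epsilon$.

By Lemma 7, evaluating an $\epsilon$-path at the parameters $\lambda^j$ identifies $j^*$. Lemma 8 applies because each scale has at least four cells. The number of calls therefore exceeds
$$\frac14\sum_{l=1}^Km_ln_l=\Omega\bigg(\sum_{l=1}^K\frac RK\sqrt{\frac{\sigma_l}\epsilon}\cdot\sqrt{\frac{HK}{\sigma_l}}\bigg)=\Omega(\sqrt{NK})=\Omega(\sqrt{N\log N}).\qquad∎$$

## References

[1] K. Ji. *Bilevel Optimization for Machine Learning: Algorithm Design and Convergence Analysis.* PhD thesis, Ohio State University, 2021. arXiv:2108.00330.

[2] Y. Zhu and R. Liu. An algorithmic view of $\ell_2$ regularization and some path-following algorithms. *JMLR*, 2021.

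[3] E. Ndiaye, T. Le, O. Fercoq, J. Salmon and I. Takeuchi. Safe grid search with optimal complexity. *ICML*, 2019.

[4] Q. Dong, P. Grigas and V. Gupta. Beyond discretization: Learning the optimal solution path. *AISTATS*, 2025.

[5] J. Giesen, J. Müller, S. Laue and S. Swiercy. Approximating concavely parameterized optimization problems. *NeurIPS*, 2012.

[6] J. Mairal and B. Yu. Complexity analysis of the Lasso regularization path. *ICML*, 2012.

[7] T. Hastie, S. Rosset, R. Tibshirani and J. Zhu. The entire regularization path for the support vector machine. *JMLR*, 2004.

[8] B. Gärtner, M. Jaggi and C. Maria. An exponential lower bound on the complexity of regularization paths. *Journal of Computational Geometry*, 2012.

[9] J. Friedman, T. Hastie and R. Tibshirani. Regularization paths for generalized linear models via coordinate descent. *Journal of Statistical Software*, 2010.

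[10] S. Rosset. Following curved regularized optimization solution paths. *NeurIPS*, 2004.

[11] H. Liu and P. Grigas. New methods for parametric optimization via differential equations. arXiv preprint, 2023.

[12] A. Shibagaki, Y. Suzuki, M. Karasuyama and I. Takeuchi. Regularization path of cross-validation error lower bounds. *NeurIPS*, 2015.

[13] A. Nemirovski and D. Yudin. *Problem Complexity and Method Efficiency in Optimization.* Wiley, 1983.

[14] Y. Arjevani, O. Shamir and R. Shiff. Oracle complexity of second-order methods for smooth convex optimization. *Mathematical Programming*, 2019.

[15] D. Kovalev and A. Gasnikov. The first optimal acceleration of high-order methods in smooth convex optimization. *NeurIPS*, 2022.

[16] A. Beck and M. Teboulle. A fast iterative shrinkage-thresholding algorithm for linear inverse problems. *SIAM Journal on Imaging Sciences*, 2009.

[17] Y. Nesterov. Universal gradient methods for convex optimization problems. *Mathematical Programming*, 2015.

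[18] C. Guzmán and A. Nemirovski. On lower complexity bounds for large-scale smooth convex optimization. *Journal of Complexity*, 2015.

[19] A. Garg, R. Kothari, P. Netrapalli and S. Sherif. Near-optimal lower bounds for convex optimization for all orders of smoothness. *NeurIPS*, 2021.

[20] B. Woodworth and N. Srebro. Tight complexity bounds for optimizing composite objectives. *NeurIPS*, 2016.

[21] M. Birman and M. Solomyak. Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. *Matematicheskii Sbornik*, 1967.

[22] J. Duchi, P. Bartlett and M. Wainwright. Randomized smoothing for stochastic optimization. *SIAM Journal on Optimization*, 2012.
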